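# ON THE BEST POSSIBLE BERRY–ESSEEN RATE IN GENERALIZED FAILURE RATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $G$ be a known distribution function such that $gG^{-1}$ is positive and Lipschitz on the relevant range, and let the unknown density $f$ lie in a Hölder ball of order $s$. For a kernel estimator of $\gamma(x)=f(x)/gG^{-1}F(x)$ with bandwidth $c_n$, Cheng (1979) gave the Berry–Esseen rate $(nc_n)^{-1/2}$, with normalizing constants depending on $f$. Allowing such constants, we study the smallest uniform Berry–Esseen error among all estimators of $\gamma$ at a point that converge at the optimal speed. This error is exponentially small. We bound its exponent above and below in terms of polynomial approximation of $1/gG^{-1}$. For $s=2$ the optimal error is $\exp\{-\Theta(n^{4/5})\}$ whenever $gG^{-1}$ has four bounded derivatives. With only the two bounded derivatives assumed by Cheng, it is $\exp\{-\Theta(n^{3/5}\log^2 n)\}$ for the least favorable $G$. The upper bounds are attained by randomized perturbations of a kernel estimator, which can be made arbitrarily small on the scale $(nc_n)^{-1/2}$.

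*AMS subject classifications.* Primary 62G05; secondary 62E17, 41A10.

*Key words and phrases:* Generalized failure rate function; Berry–Esseen rate; lower bound; signed kernel; polynomial approximation.

---

**1. Introduction.** Let $G$ be a known distribution function with density $g$, and let $X_1,\dots,X_n$ be a sample from an unknown $F$ with density $f$. The *generalized failure rate function* (GFRF), studied by Barlow and van Zwet (1969), is
$$\gamma(x)=f(x)\,\psi(F(x)),\qquad \psi=1/gG^{-1}.$$
It is the derivative of $G^{-1}F$, and for exponential $G$ it is the ordinary failure rate. We estimate it at a fixed point, taken to be $0$, and write $\gamma=\gamma(0)$.

Cheng (1979) replaced $f$ by the kernel estimator
$$f_n(x)=(nc_n)^{-1}\sum_{i=1}^nK\big((x-X_i)/c_n\big),$$
and $F$ by either the integral of $f_n$ or the empirical distribution function. This gives two estimators, $\gamma_n$ and $\hat\gamma_n$. His Theorem 4 assumes that $f$ and $gG^{-1}$ have two bounded derivatives. Under conditions on $K$ and $c_n$, it states that for $T=\gamma_n(0)$ and suitable $\mu=\mu_n(f)$, $\sigma=\sigma_n(f)$, the error
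$$\sup_t\big|P_f\big((T-\gamma-\mu)/\sigma\le t\big)-\Phi(t)\big| \tag{1}$$
is $O((nc_n)^{-1/2})$. For a nonnegative kernel and $f(0)>0$, this is the order of the skewness of $f_n(0)$.

We ask how small (1) can be made by *any* estimator, without giving up accuracy. Suppose that $f$ has Hölder smoothness $s$ and that $gG^{-1}$ is positive and Lipschitz. Restrict attention to estimators with the optimal accuracy $r_n=n^{-s/(2s+1)}$. We show that minus the logarithm of the smallest uniform error is governed by
$$\min\big\{\,n^{2s/(2s+1)},\ n(\log n)^2/D_n^2\,\big\},$$
where $D_n$ is the least degree of a polynomial that approximates $\psi$ to within a multiple of $r_n$. For general $G$, the upper and lower bounds use different multiples and slightly different intervals. They agree up to constants when $\psi$ has smoothness at least $2s$, and also when the smoothness of $\psi$ is limited by a power singularity. Thus the smoothness of the reference distribution limits the attainable degree of normality, even where it has no effect on the rate of estimation.

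The improvements of (1) known to us for kernel estimators rest on Edgeworth expansions; see Hall (1991) and Calonico, Cattaneo and Farrell (2018). Inverting finitely many terms of an expansion, as in Hall (1983), leaves an error bound that is a power of $n$. We know of no exponential bound in this setting, and of no lower bound that covers all rate-optimal estimators with free normalizing constants.

The closest work in method is that of Lou, Bresler and Pananjady (2024, 2025). They transform one observation from a parametric location family into a nearly normal one, with error decaying rapidly in the added variance. Their second paper allows a polynomial or analytic transformation of a normal mean. We borrow their device of normalizing the positive part of a signed kernel. Unbiased estimation of an approximating polynomial was used by Lepski, Nemirovski and Spokoiny (1999), and random selection of a term of a telescoping sum by Rhee and Glynn (2015). Our second lower bound is related in spirit to the theorem of Nacu and Peres (2005) that only analytic functions of a coin's bias can be simulated with exponential tails.

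Section 2 contains the construction and Section 3 the two lower bounds. Section 4 combines them and gives examples.

*Notation.* For $s>0$, let $\ell$ be the largest integer less than $s$, and put
$$[u]_s=\sup_{x\ne y}|u^{(\ell)}(x)-u^{(\ell)}(y)|/|x-y|^{s-\ell}.$$
We write $\|\cdot\|$ for the supremum norm. Fix $s,B>0$ and nondegenerate compact intervals $I_-\subset I\subset I_+\subset(0,1)$, each in the interior of the next. The unknown density ranges over
$$\mathcal F=\{f:\ \|f\|+[f]_s\le B,\ F(0)\in I\}.$$
The letters $c,C$ stand for positive constants that are free of $n$ and $f$ and may change from line to line. Estimators may be randomized.

We use four classical facts of Jackson and Bernstein; see DeVore and Lorentz (1993). Here $J\subset(0,1)$ is a compact interval, and trigonometric polynomials have period $1$.

- **(J)** If $[u]_\beta<\infty$ on $J$, then some polynomial of degree at most $d$ is within $Cd^{-\beta}$ of $u$ on $J$. The same holds for periodic $u$ and trigonometric polynomials.
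- **(B1)** A trigonometric polynomial $u$ of degree at most $d$ satisfies $\|u'\|\le2\pi d\|u\|$.
- **(B2)** A polynomial $Q$ of degree at most $d$ satisfies $|Q(z)|\le e^{Cd|\operatorname{Im}z|}\sup_J|Q|$ when $\operatorname{Re}z$ lies in a fixed compact subset of the interior of $J$.
- **(B3)** Let $u$ be real on $J$, and analytic and bounded by $M$ on the complex $w$-neighborhood of $J$, where $w\le1$. Then some polynomial of degree at most $d$ is within $Mw^{-1}e^{-dw}$ of $u$ on $J$.

**2. On nearly normal estimation.** The following conditions are in force.

(A1) $gG^{-1}$ is positive and Lipschitz on $I_+$.

(A2) $K$ is a bounded Borel function vanishing off $[-1,1]$, with $\int K=1$ and $\int z^jK(z)\,dz=0$ for integers $1\le j<s$.

(A3) $c_n=c_0n^{-\kappa}$, where $c_0>0$ and $1/(2s+1)\le\kappa<1$.

Put $m=nc_n$ and $r_n=m^{-1/2}$. For an interval $J\subset I_+$, let $D(\delta,J)$ be the least integer $d\ge1$ such that some polynomial of degree at most $d$ is within $\delta$ of $\psi$ on $J$. Define
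$$L_n(\delta,J)=\min\{m,\ n(\log n)^2/D(\delta,J)^2\}.$$
By (J), $D(\epsilon r_n,J)=O(1/r_n)$ for each fixed $\epsilon>0$. Hence $L_n(\epsilon r_n,J)$ eventually exceeds a positive power of $n$.

In this section $0<\epsilon\le1/4$ is fixed. The constant $c$ and the meaning of "large" may depend on $\epsilon$, but $C$ does not.

The first lemma rests on a simple identity. If $N$ is Poisson with mean $\lambda$, and the $\xi_j$ are bounded, i.i.d. and independent of $N$, then
$$E\prod_{j\le N}\big(1+i\omega\xi_j-\tfrac12\omega^2\xi_j^2\big)=\exp\big(i\omega\lambda E\xi_1-\tfrac12\omega^2\lambda E\xi_1^2\big). \tag{2}$$
The product is not in general a characteristic function. We show that, near the origin, a small Gaussian factor makes it extremely close to one.

**LEMMA 1.** *For large $M$ there is a randomized rule that assigns a random variable $Z$ to every finite sequence $\xi=(\xi_1,\dots,\xi_N)$ in $[-1,1]$, with the following properties.*

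(i) $E\big[(Z-\sum_j\xi_j)^2\mid\xi\big]\le C\epsilon M$.

(ii) *If $N$ and the $\xi_j$ are as in (2) and $\lambda E\xi_1^2\le M/4$, then the law of $Z$ is within $e^{-cM}$ in total variation of the normal law with mean $\lambda E\xi_1$ and variance $\lambda E\xi_1^2+\epsilon M$.*

PROOF. The function $u(z)=\log(1+z+z^2/2)-z$ is analytic for $|z|<\sqrt2$ and vanishes to third order at $0$. Let $C_0\ge1$ bound $|u'''|$ on the unit disc. Put
$$v=\epsilon M,\qquad \delta=\epsilon/(4C_0),\qquad \eta=e^{-v\delta^2/4},\qquad S=\sum\xi_j,\qquad V=\sum\xi_j^2,$$
and define
$$\Lambda(z)=\tfrac12vz^2+\sum_ju(z\xi_j),\qquad q(y)=\frac1{2\pi i}\int_{-i\delta}^{i\delta}e^{\Lambda(z)-zy}\,dz .$$
The function $q$ is real. We first show that it is almost a probability density when $V\le M$.

In that case, on the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le\delta$ we have $|\Lambda'''|\le C_0M$, and therefore $|\Lambda''-v|\le v/2$. Also $\Lambda(0)=\Lambda'(0)=0$. Taylor's formula gives
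$$\operatorname{Re}\Lambda(x+i\omega)\le\Lambda(x)-v\omega^2/4\qquad(|x|,|\omega|\le\delta). \tag{3}$$

Fix $y$. Let $x$ minimize $\Lambda(x)-xy$ over $[-\delta,\delta]$, and call the minimum $-l$. Strong convexity gives $l\ge vx^2/4$. Move the path of integration to $\operatorname{Re}z=x$. By convexity, $\Lambda(x')-x'y\le0$ for $x'$ between $0$ and $x$. So by (3) the integrand has modulus at most $\eta$ on the two horizontal segments. Thus $|q(y)-e^{-l}\Psi|\le\eta$, where
$$\Psi=\frac1{2\pi}\int_{-\delta}^{\delta}\exp\{\Lambda(x+i\omega)-\Lambda(x)-i\omega y\}\,d\omega .$$
Here $\Psi$ is real, and $|\Psi|\le v^{-1/2}$ by (3).

If $|x|=\delta$, then $e^{-l}\le\eta$, so $|q(y)|\le2\eta$. This case includes all $|y|\ge M$, since $|\Lambda'|<M$ on $[-\delta,\delta]$.

If $|x|<\delta$, then $\Lambda'(x)=y$. Hence $|y|\le3v|x|/2$ and $l\ge y^2/(9v)$. The exponent in $\Psi$ differs from $-\Lambda''(x)\omega^2/2$ by at most $C_0M|\omega|^3$, and both have real part at most $-v\omega^2/4$. Consequently $\Psi\ge cv^{-1/2}-CMv^{-2}>0$ for large $M$.

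Together the two cases give
$$-2\eta\le q(y)\le v^{-1/2}e^{-y^2/(9v)}+2\eta\ \text{ for all }y,\qquad |q(y)|\le2\eta\ \text{ for }|y|\ge M. \tag{4}$$

Next,
$$\int_{-M}^Mq(y)\,dy=\frac1{2\pi i}\int_{-i\delta}^{i\delta}e^{\Lambda(z)}\,\frac{e^{Mz}-e^{-Mz}}{z}\,dz .$$
Move the path to the left half of the boundary of the square. Then move the term containing $e^{-Mz}$ to the right half, which produces the residue $1$. By (3) and $\Lambda(x)\le3vx^2/4$, each term has modulus at most $\eta/\delta$ on its own path. The integral is therefore $1+O(\eta)$.

Let $\tilde q$ be the positive part of $q$, restricted to $[-M,M]$ and normalized to be a density. By (4), for large $M$,
$$\|\tilde q-q\|\le CM\eta,\qquad \int y^2\tilde q(y)\,dy\le Cv .$$
When $V>M$, let $\tilde q$ be the $N(0,v)$ density instead. Given $\xi$, draw $Z-S$ from $\tilde q$. Then (i) holds.

For (ii), let $\phi$ be the stated normal density. We have
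$$q(t-S)=\frac1{2\pi}\int_{-\delta}^{\delta}e^{-i\omega t-v\omega^2/2}\prod_{j\le N}\big(1+i\omega\xi_j-\tfrac12\omega^2\xi_j^2\big)\,d\omega .$$
Each factor of the product has squared modulus $1+\omega^4\xi_j^4/4$, so $\|q\|\le e^{V/8}$ for every $\xi$. Moreover,
$$E[e^{V/8};V>M]\le e^{-7M/8}Ee^V\le\exp(-7M/8+2\lambda E\xi_1^2)\le e^{-3M/8}.$$
By (2) and Fourier inversion, $|Eq(t-S)-\phi(t)|\le\eta$. So the density $h(t)=E\tilde q(t-S)$ of $Z$ satisfies $\|h-\phi\|\le e^{-cM}$.

Finally, $\phi$ has mass at most $2e^{-M/4}$ at distance more than $M$ from its mean. The total variation distance $\int(\phi-h)_+$ is thus at most $2M\|h-\phi\|+2e^{-M/4}$. □

To apply Lemma 1 to the GFRF, we shall attach an independent, nearly unbiased estimate of $\psi(F(0))$ to each observation near $0$. The next two lemmas produce these estimates. Put
$$d=\max\{D(\epsilon r_n,I_+),\ c_n^{-1/2}\log n\},\qquad L=L_n(\epsilon r_n,I_+)=n(\log n)^2/d^2,\qquad \rho=c_n^{-1/8}.$$
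For large $n$, both $d$ and $\rho$ lie between a positive power of $n$ and $n^{1/2}$.

**LEMMA 2.** *For large $n$ there are an index $j^*$ with $2^{j^*}\le Cd$, and real trigonometric polynomials $h_0,\dots,h_{j^*}$, such that*
$$\deg h_j\le2^j,\qquad \|h_j\|\le C2^{-j},\qquad \sup_I\Big|\sum_jh_j-\psi\Big|\le2\epsilon r_n .$$

PROOF. Choose $0\le\chi\le1$, equal to $1$ on $I$ and supported in the interior of $I_+$, with $\|\chi^{(j)}\|\le(Cj^2)^j$ for $j\ge1$. Such Gevrey cutoffs exist; see Hörmander (1990, Sections 1.3–1.4). Extend $\chi\psi$ periodically, and let $\psi_j$ be its best trigonometric approximation of degree at most $2^j$. Put $h_0=\psi_0$ and $h_j=\psi_j-\psi_{j-1}$. Then $\|h_j\|\le C2^{-j}$ by (J).

Let $Q$ have degree at most $d$ and be within $\epsilon r_n$ of $\psi$ on $I_+$. Let $k=\lceil2\log n\rceil$. For $1\le j\le k$, (B2) and Cauchy's estimate on circles of radius $j/d$ give $|Q^{(j)}|\le(Cd)^j$ on the support of $\chi$. Since $k^2\le d$, Leibniz's rule gives $\|(\chi Q)^{(k)}\|\le(C_1d)^k$.

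Choose $j^*$ with $C_1d\le2^{j^*}<2C_1d$. The Fourier coefficients of $\chi Q$ beyond order $2^{j^*}$ have absolute sum at most
$$\sum_{|l|>2^{j^*}}\Big(\frac{C_1d}{2\pi|l|}\Big)^k\le2^{j^*+1}(2\pi)^{-k}\le\epsilon r_n .$$
As $\|\chi Q-\chi\psi\|\le\epsilon r_n$, it follows that $\|\psi_{j^*}-\chi\psi\|\le2\epsilon r_n$. □

**LEMMA 3.** *For large $n$ there is a procedure, free of $p$, that draws a random number $\tau$, then observes $\tau$ independent Bernoulli$(p)$ trials, and returns a number $W$. For all $p\in I$ it satisfies*
$$|EW-\psi(p)|\le3\epsilon r_n,\qquad |W|\le\rho d,\qquad EW^2\le\rho,\qquad E\tau\le\rho,\qquad \tau\le Cd^2/\log n .$$

PROOF. For $0\le j\le j^*$ put
$$\lambda_j=C_24^j/\log n+(\log n)^2,\qquad \mathcal D_jh=h+h'/\lambda_j .$$
If $Y$ is Poisson with mean $\lambda_jp$, then $E(1+i\omega/\lambda_j)^Y=e^{i\omega p}$. By linearity,
$$E(\mathcal D_j^Yh_j)(0)=h_j(p). \tag{5}$$

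Taylor's formula shows that $\mathcal D_jh$ is within $\|h''\|/(2\lambda_j^2)$ of a translate of $h$. By (B1), $\mathcal D_j$ therefore has norm at most $1+\alpha_j$ on trigonometric polynomials of degree at most $2^j$, where $\alpha_j=2\pi^24^j/\lambda_j^2$. We have $\max_j\alpha_j\to0$. Choose $C_2$ so large that
$$(1+\alpha_j)^{2\lambda_j}\le n^{4\pi^2/C_2}\le\rho^{1/3}.$$

Draw $j\in\{0,\dots,j^*\}$ with probability $q_j$ proportional to $4^{-j}$. Then draw $\nu$, Poisson with mean $\lambda_j$. If $\nu>2\lambda_j$, set $\tau=0$ and $W=0$. Otherwise set $\tau=\nu$, let $Y$ be the number of successes in $\nu$ trials, and return
$$W=q_j^{-1}(\mathcal D_j^Yh_j)(0).$$

Without the cutoff on $\nu$, (5) would give $EW=\sum_jh_j(p)$. Given $j$,
$$E[(1+\alpha_j)^\nu;\nu>2\lambda_j]\le4^{-\lambda_j}e^{\lambda_j(1+2\alpha_j)}\le e^{-(\log n)^2/3}.$$
So the cutoff changes the mean by less than $\epsilon r_n$, and the first assertion follows from Lemma 2. The others follow from
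$$|W|\le C\rho^{1/3}2^j,\qquad EW^2\le C\rho^{2/3}(j^*+1),\qquad E\tau\le\sum_jq_j\lambda_j\le C(\log n)^2,\qquad \tau\le2\lambda_{j^*}.\quad\square$$

**THEOREM 1.** *Assume (A1)–(A3), and let $0<\epsilon\le1/4$. There are estimators $T_n$ and constants $\mu_n(f)$, $\sigma_n(f)$ such that, for large $n$ and all $f\in\mathcal F$:*

(i) $E_f\big(T_n-f_n(0)\psi(F(0))\big)^2\le C\epsilon r_n^2$;

(ii) $|\mu_n(f)|\le Cr_n$ *and* $0<\sigma_n(f)\le Cr_n$;

(iii) *the law of $(T_n-\gamma-\mu_n(f))/\sigma_n(f)$ is within $\exp\{-cL_n(\epsilon r_n,I_+)\}$ of $N(0,1)$ in total variation.*

*The constant $C$ does not depend on $\epsilon$.*

PROOF. Write $p=F(0)$, and put
$$b_0=2(1+\sup_I\psi),\qquad b=b_0(m/L)^{1/2}=\frac{b_0d}{\rho^4\log n}\ge b_0 .$$
Let $\bar W$ be the average of $R=\lceil\rho^6\rceil$ independent copies of $W$, and let $U$ be the point of $[-b,b]$ nearest to $\bar W$. Since $|EW|\le b/2$, Bernstein's exponential inequality gives
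$$P(|\bar W|>b)\le2\exp\big(-cR\min\{b^2/\rho,\ b/(\rho d)\}\big)\le2e^{-c\rho/\log n}.$$
Therefore, uniformly in $p\in I$,
$$|EU-\psi(p)|\le4\epsilon r_n,\qquad E(U-\psi(p))^2\le E(\bar W-\psi(p))^2=o(1). \tag{6}$$

Suppose first that two independent infinite samples $(X_i)$ and $(X_i')$ from $f$ are available. Draw $N$, Poisson with mean $\lambda=(1-2\epsilon)n$. For each $i\le N$ with $|X_i|\le c_n$, compute a copy $U_i$ of $U$ from previously unused trials $1\{X'_l\le0\}$. For these $i$ put
$$\xi_i=K_iU_i/(b\|K\|),\qquad K_i=K(-X_i/c_n),$$
and put $\xi_i=K_i=0$ for the remaining $i$. This sequence has the structure required in (2), with $|\xi_i|\le1$. By (6),
$$\lambda E\xi_1^2\le2Bm\,b_0^2/b^2=2BL .$$

Apply Lemma 1 with $M=8BL$, and set
$$T^*=b\|K\|Z/(\lambda c_n).$$
The law of $T^*$ is within $e^{-cL}$ of a normal law with mean $Ef_n(0)\cdot EU$ and positive variance at most $Cb^2L/m^2\le Cr_n^2$. Call this mean $\gamma+\mu_n(f)$ and this variance $\sigma_n^2(f)$. By (A2) and (A3), $|Ef_n(0)-f(0)|\le Cc_n^s\le Cr_n$. With (6), this proves (ii).

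With the actual sample, use the last $\lfloor\epsilon n\rfloor$ observations as the first $X_l'$, and the others as the first $X_i$. Set $T_n=T^*$ if neither supply is exhausted, and $T_n=0$ otherwise.

The first supply is exhausted with probability at most $e^{-cn}$. The number of copies of $U$ required is Poisson with mean at most $2Bm$, so it exceeds $4Bm$ with probability at most $e^{-cm}$. The number $\Sigma$ of trials used by $\lfloor4Bm\rfloor$ copies is a sum of independent variables bounded by $\bar\tau=Cd^2/\log n$, and
$$E\Sigma\le Cm\rho^7=Cn/\rho .$$
Chernoff's bound, with $x=\lfloor\epsilon n\rfloor$, yields
$$P(\Sigma\ge x)\le(eE\Sigma/x)^{x/\bar\tau}\le\exp\{-cn(\log n)^2/d^2\}=e^{-cL}.$$
So a supply is exhausted with probability at most $e^{-cL}$, which proves (iii).

Since $|f_n(0)|\le C/c_n$, that event contributes $o(r_n^2)$ to the expectation in (i). It thus suffices to prove (i) for $T^*$. Let $n_0=\lfloor\lambda\rfloor$, and consider in turn
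$$T^*,\qquad \frac1{\lambda c_n}\sum_{i\le N}K_iU_i,\qquad \frac{\psi(p)}{\lambda c_n}\sum_{i\le N}K_i,\qquad \frac{\psi(p)}{n_0c_n}\sum_{i\le n_0}K_i,\qquad \psi(p)f_n(0).$$
We bound the four successive differences, using $|EK_1|+EK_1^2\le Cc_n$.

- The first has mean square at most $C\epsilon r_n^2$, by Lemma 1(i).
- The second has absolute mean at most $C\epsilon r_n$ and variance $o(r_n^2)$, by (6).
- The third has mean square at most $C(n^{1/2}c_n+nc_n^2)/m^2=o(r_n^2)$, because $E(N-n_0)^2\le n+1$.
- The fourth has mean square at most $C(n_0^{-1}-n^{-1})/c_n\le C\epsilon r_n^2$. □

REMARKS. (1) Cheng's $\hat\gamma_n(0)$ differs from $f_n(0)\psi(F(0))$ by $O_P(n^{-1/2})=o_P(r_n)$. His $\gamma_n(0)$ differs from it by $O_P(n^{-1/2}+c_n^s)$, which is $o_P(r_n)$ if $\kappa>1/(2s+1)$. In this sense (i) says that $T_n$ is a small perturbation of his estimators.

(2) Randomization is unnecessary for the bound on (1). The conditional distribution function $H$ of an estimator given the order statistics is free of $f$. Number the possible rank vectors $1,\dots,n!$. The number $\nu$ of the observed one is uniform and independent of the order statistics. So $H^{-1}((\nu-\frac12)/n!)$ is a nonrandomized estimator whose distribution function is within $1/n!$ of the original one.

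**3. Lower bounds.** From now on
$$c_n=n^{-1/(2s+1)},\qquad m=n^{2s/(2s+1)},\qquad r_n=m^{-1/2}=c_n^s .$$
For $A>0$ define the optimal Berry–Esseen error
$$\Delta_n(A)=\inf_T\ \sup_{f\in\mathcal F}\ \inf_{|\mu|\le Ar_n,\ 0<\sigma\le Ar_n}\ \sup_t\big|P_f\big((T-\gamma-\mu)/\sigma\le t\big)-\Phi(t)\big| ,$$
where $T$ ranges over all estimators.

The bounds on $\mu$ and $\sigma$ only express that $T$ has accuracy $r_n$. Indeed, if (1) is at most $1/10$, then each of the events $T-\gamma\le\mu-\sigma$ and $T-\gamma>\mu+\sigma$ has probability above $1/20$. If also $(T-\gamma)/r_n$ is uniformly tight, this forces $|\mu|+\sigma\le Cr_n$.

Both lower bounds start from the same family of densities. Let $\zeta$ be an even $C^\infty$ density supported on $[-1,1]$ with $\zeta(0)>0$, and write $\zeta_h(x)=\zeta(x/h)/h$. Choose $\eta_0>0$ with $I\subset[\eta_0,1-\eta_0]$, and put
$$f_{[p]}(x)=(p-\tfrac12\eta_0)\zeta_H(x+2H)+\eta_0\zeta_H(x)+(1-p-\tfrac12\eta_0)\zeta_H(x-2H). \tag{7}$$
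Fix $H$ so large that $\|f_{[p]}\|+[f_{[p]}]_s\le B/2$ for all $p\in I$. For this density $F(0)=p$ and $\gamma=a\psi(p)$, where $a=\eta_0\zeta_H(0)>0$.

The first obstruction is present for every $G$. A density that is a mixture containing $f$ cannot make any event much less likely than $f$ does, whereas a shift of a normal law does exactly that in one tail.

**THEOREM 2.** *Assume (A1). For every $A>0$ there is $C$ such that $\Delta_n(A)\ge e^{-Cm}$ for large $n$.*

PROOF. Let $f=f_{[p]}$ with $p$ interior to $I$. Put
$$\tilde f=(1-\vartheta)f+\vartheta\zeta_h,\qquad h=h_0c_n,\qquad \vartheta=\vartheta_0h^{s+1},\qquad \vartheta_0=B/(4[\zeta]_s).$$
Then $\tilde f\in\mathcal F$ for large $n$, and its GFRF at $0$ satisfies
$$\tilde\gamma-\gamma=\vartheta_0\zeta(0)\psi(p)h^s+O(h^{s+1}).$$
Fix $h_0$ so that $\tilde\gamma-\gamma\ge3Ar_n$ for large $n$.

Let $P$ and $\tilde P$ be the two laws of the sample together with any randomization. Since $\tilde f\ge(1-\vartheta)f$ and $n\vartheta\le C\sqrt m$, every event $E$ satisfies
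$$\tilde P(E)\ge e^{-C_1\sqrt m}P(E). \tag{8}$$
Also $\tilde f\le(1+Cr_n1_{[-h,h]})f$. So if $q=y\sqrt m$ with $y>0$ fixed, the $q$th moment of $d\tilde P/dP$ under $P$ is at most $(1+Che^{Cy})^n\le\exp(Ce^{Cy}m)$. By Hölder's inequality,
$$\tilde P(E)\le e^{C(y)\sqrt m}P(E)^{1-1/q}. \tag{9}$$

Let $t_1=(2C_1+1)\sqrt m$ and $t_2=y_2\sqrt m\ge t_1$, with $y_2$ to be chosen. Suppose that some $T$ has error at most
$$\Delta=\tfrac14e^{-C_1\sqrt m}\,\Phi(-t_2)$$
at both densities, with admissible constants $(\mu,\sigma)$ and $(\tilde\mu,\tilde\sigma)$. Put $T'=(T-\gamma-\mu)/\sigma$ and $\varrho=\sigma/\tilde\sigma$. The second center exceeds the first by at least $Ar_n\ge\tilde\sigma$, so
$$\tilde P(T'\le t)\le\Phi(\varrho t-1)+\Delta\qquad\text{for all }t. \tag{10}$$
We shall use the inequality $\Phi(-t-u)\le e^{-tu}\Phi(-t)$ for $t,u\ge0$.

In the left tail, $P(T'\le-t_1)\ge\frac12\Phi(-t_1)$. By (8) and (10),
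$$\Phi(-\varrho t_1-1)\ge\tfrac14e^{-C_1\sqrt m}\Phi(-t_1)\ge e^{-t_1/2}\Phi(-t_1)\ge\Phi(-t_1-\tfrac12).$$
Hence $\varrho\le1-\alpha$, where $\alpha=1/(2t_1)$.

In the right tail, (10) now gives
$$\tilde P(T'>t_2)\ge\Phi(-(1-\alpha)t_2)-\Delta\ge\tfrac12e^{\alpha t_2^2/2}\Phi(-t_2).$$
On the other hand, $P(T'>t_2)\le2\Phi(-t_2)$, and $2\Phi(-t_2)\ge e^{-t_2^2}$ for large $n$. So (9) with $q=4/\alpha=8t_1$ gives
$$\tilde P(T'>t_2)\le2\exp\big(\alpha t_2^2/4+C_2\sqrt m\big)\Phi(-t_2),$$
where $C_2$ does not depend on $y_2$. Comparing the two bounds,
$$\frac{y_2^2\sqrt m}{8(2C_1+1)}=\frac{\alpha t_2^2}4\le C_2\sqrt m+\log4 .$$
This fails when $y_2$ is a large enough constant. For that choice, $\Delta_n(A)\ge\Delta\ge e^{-Cm}$. □

The second obstruction comes from the dependence of the GFRF on $F(0)$. We show that the center of a nearly normal estimator must be close to an analytic function of $F(0)$ with moderate growth, however the scale depends on $F(0)$.

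**THEOREM 3.** *Assume (A1). For every $A>0$ there is $C$ such that, for large $n$,*
$$\Delta_n(A)\ge\exp\{-CL_n(3Ar_n/a,\ I_-)\}.$$

PROOF. Put $d=D(3Ar_n/a,I_-)$ and $L=n(\log n)^2/d^2$. By Theorem 2 we may assume $L<m$. Then $w=4(\log n)/d$ is less than $4c_n^{1/2}$, and $nw^2=16L$ exceeds a positive power of $n$.

Suppose that some $T$ has error at most $\Delta=e^{-C_3L}$ at every $f_{[p]}$, $p\in I$, with admissible constants. We derive a contradiction when $C_3$ is a large constant. Denote the center and scale by $\theta_p$ and $\sigma_p$, so that
$$|\theta_p-a\psi(p)|\le Ar_n,\qquad \sigma_p\le1 .$$

*Step 1: two identities extend to complex $p$.* Let $\varphi_\omega(p)=E_{f_{[p]}}e^{i\omega T}$. Integrate by parts over the interval $\theta_p\pm\Delta^{-1/2}$, and use Chebyshev's inequality for the normal law outside it. This gives
$$\big|\varphi_\omega(p)-e^{i\omega\theta_p-\omega^2\sigma_p^2/2}\big|\le C\Delta^{1/2}\qquad(p\in I,\ |\omega|\le1). \tag{11}$$

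By (7), $\varphi_\omega$ is a polynomial in $p$. For complex $z$ with $\operatorname{Re}z\in I$ we have $\int|f_{[z]}|\le1+2(\operatorname{Im}z)^2/\eta_0$, and therefore
$$|\varphi_\omega(z)|\le\exp\{2n(\operatorname{Im}z)^2/\eta_0\}. \tag{12}$$

Put $V_\omega=\varphi_\omega\varphi_{-\omega}$. The expressions $V_{2\omega}-V_\omega^4$ and $\varphi_{2\omega}-\varphi_\omega^2V_\omega$ vanish for the characteristic function of any normal law. By (11), for $|\omega|\le1/2$ their moduli are at most $C\Delta^{1/2}$ on $I$. Fix $p\in I_-$. By (12), their moduli are at most $e^{CL}$ on the disc $|z-p|\le4w$.

We use the following case of the two-constants theorem (Ransford, 1995). Let a function be analytic and bounded by $M\ge1$ on a disc, and bounded by $\eta\le1$ on a diameter. Then it is bounded by $M\eta^{1/3}$ on the concentric disc of half the radius. (There the harmonic measure of the diameter, relative to a half-disc, is at least $1-\frac4\pi\arctan\frac12>\frac13$.) If $C_3$ is large, we obtain
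$$|V_{2\omega}-V_\omega^4|\le\frac1n,\qquad |\varphi_{2\omega}-\varphi_\omega^2V_\omega|\le\frac1n\qquad(|z-p|\le2w,\ |\omega|\le\tfrac12). \tag{13}$$

*Step 2: control of the scale.* Let $\omega_j=2^{-j}$ and $j_0=\lceil\log_2n\rceil$. Put
$$u_j=\sup_{|z-p|\le2w}\log^+|V_{\omega_j}(z)| .$$
By (12), $u_0\le n$, and by (13), $u_{j+1}\le(u_j+1/n)/4$. Thus $u_j\le2/n$ for $j\ge j_0$. For the same $j$, (11) gives $|V_{\omega_j}(p)|\ge1-1/n$.

An analytic function $h$ bounded by $1$ on the unit disc satisfies the Schwarz–Pick inequality
$$|h(z)|\ge\frac{|h(0)|-|z|}{1-|h(0)||z|}.$$
Applying it to $e^{-2/n}V_{\omega_j}(p+2wz)$, we find that for large $n$
$$|V_{\omega_j}(z)|\ge\tfrac12\qquad(|z-p|\le w,\ j\ge j_0). \tag{14}$$

*Step 3: control of the center.* Put
$$y_j=\max_\pm\ \sup_{|z-p|\le w}\log^+|\varphi_{\pm\omega_j}(z)| .$$
By (13) and (14), $|\varphi_{\pm\omega_{j+1}}|^2\le2(|\varphi_{\pm\omega_j}|+1)$ on this disc for $j\ge j_0$. Hence $y_{j+1}\le(y_j+\log4)/2$. Since $y_{j_0}\le n$ by (12), we get $y_{2j_0}\le1+\log4$.

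Take $\omega=\omega_{2j_0}$, which lies in $[n^{-2}/4,\,n^{-2}]$, and define
$$\psi^*=\frac{\varphi_\omega-\varphi_{-\omega}}{2ia\omega}.$$
Since $p\in I_-$ was arbitrary, $|\psi^*|\le Cn^2$ on the complex $w$-neighborhood of $I_-$. On $I_-$ the function $\psi^*$ is real, and by (11)
$$a\psi^*(p)=e^{-\omega^2\sigma_p^2/2}\,\frac{\sin\omega\theta_p}{\omega}+O(n^2\Delta^{1/2})=\theta_p+O(n^{-4}).$$
So $|\psi^*-\psi|\le2Ar_n/a$ on $I_-$.

By (B3), some polynomial of degree at most $d-1$ approximates $\psi^*$ on $I_-$ to within
$$Cn^2w^{-1}e^{-dw}\le Cd\,n^{-2}=o(r_n).$$
This polynomial is within $3Ar_n/a$ of $\psi$, contrary to the definition of $d$. □

REMARKS. (1) Both proofs use only densities with $f(0)$ bounded away from zero. When $L<m$, the proof of Theorem 3 needs only $\sigma\le1$, so that obstruction cannot be removed by inflating the scale from $r_n$ to a constant.

(2) The two densities in Theorem 2 have $\chi^2$ divergence $O(\vartheta^2/h)=O(1/n)$. The usual two-point argument therefore confirms that $r_n$ is the optimal order of accuracy on $\mathcal F$.

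**4. The optimal rate.** Take $\epsilon=1/4$ in Theorem 1, with any kernel satisfying (A2), and combine it with Theorem 3. Under (A1) there is then an $A_0$ such that, for each $A\ge A_0$ and large $n$,
$$c\,L_n(r_n/4,\ I_+)\ \le\ -\log\Delta_n(A)\ \le\ C\,L_n(3Ar_n/a,\ I_-). \tag{15}$$
The intervals $I_-$ and $I_+$ may be chosen arbitrarily close to $I$. By Remark (2) of Section 2, (15) also holds when the infimum defining $\Delta_n(A)$ is restricted to nonrandomized estimators.

**COROLLARY 1.** *Assume (A1), let $A\ge A_0$, and suppose $[\psi]_\beta<\infty$ on $I_+$ for some $\beta\ge1$.*

(i) *If $\beta\ge2s$, then $-\log\Delta_n(A)\asymp n^{2s/(2s+1)}$.*

(ii) *If $\beta<2s$, then for large $n$*
$$-\log\Delta_n(A)\ge c\,n^{1-\frac{2s}{\beta(2s+1)}}(\log n)^2 .$$

(iii) *Let $\beta<2s$. Suppose also that near some interior point $p_0$ of $I$,*
$$\psi(p)=u(p)+v(p)(p-p_0)_+^\beta,$$
*where $u,v$ are $C^\infty$ and $v(p_0)\ne0$. Then*
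$$-\log\Delta_n(A)\asymp n^{1-\frac{2s}{\beta(2s+1)}}(\log n)^2 .$$

PROOF. By (J), $D(r_n/4,I_+)\le Cr_n^{-1/\beta}$. Also $nr_n^{2/\beta}\ge m$ exactly when $\beta\ge2s$. Parts (i) and (ii) now follow from (15).

For (iii), choose $I_-$ with $p_0$ in its interior. It suffices to show that $D(\delta,I_-)\ge c\delta^{-1/\beta}$ for small $\delta$. Let $Q$ have degree at most $d$ and be within $\delta$ of $\psi$ on $I_-$. Fix an integer $k>\beta$.

Write $Q$ as the telescoping sum of the best approximations to $\psi$ of degrees $1,2,4,\dots$ not exceeding $d$, plus a remainder. By (J), the term of degree $2^j$ has norm at most $C2^{-j\beta}$, and the remainder has norm at most $\delta+Cd^{-\beta}$. Applying (B2) and Cauchy's estimate to each term gives
$$|Q^{(k)}|\le C(d^{k-\beta}+d^k\delta)\qquad\text{near }p_0 .$$

The $k$th difference of $\psi$ at the points $p_0-(k-1)t,\dots,p_0,p_0+t$ equals $v(p_0+t)t^\beta+O(t^k)$. Comparing it with the same difference of $Q$, we find for small $t$ that
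$$ct^\beta\le2^k\delta+Ct^k(d^{k-\beta}+d^k\delta).$$
Take $t$ to be a large constant multiple of $\delta^{1/\beta}$. Then $(td)^{k-\beta}+(td)^k\ge c$, whence $d\ge c\delta^{-1/\beta}$. □

REMARKS. (1) Every positive continuous $\psi$ on $(0,1)$ arises from a reference distribution, through $G^{-1}(p)=\int_{1/2}^p\psi$. So (iii) applies to some $G$ for every $1\le\beta<2s$. The bound in (ii), including its factor $(\log n)^2$, is therefore best possible.

(2) Take $s=2$, the smoothness of $f$ in Cheng's Theorem 4. If $G$ is the law of a sum of $k\ge2$ independent uniform variables on $[0,1]$, then $\psi$ has the form in (iii) with $\beta=k-1$ and $p_0=1/k!$. For the Laplace law, $\beta=1$ and $p_0=1/2$. When $p_0$ is interior to $I$, Corollary 1 gives the following orders. The last row holds for every $I$.

| Reference distribution $G$ | Order of $-\log\Delta_n(A)$ |
|---|---|
| Laplace; sum of two uniforms | $n^{1/5}(\log n)^2$ |
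| Sum of three uniforms | $n^{3/5}(\log n)^2$ |
| Sum of four uniforms | $n^{11/15}(\log n)^2$ |
| Exponential, normal, logistic, uniform; sum of five or more uniforms | $n^{4/5}$ |

By (ii), the second row is the least favorable case under Cheng's assumption that $(gG^{-1})''$ is bounded. The last row includes estimation of the ordinary failure rate and of the density itself.

(3) We have not determined the constants in the exponents. As in Cheng's theorem, $\mu_n(f)$ and $\sigma_n(f)$ depend on the unknown density. The results therefore concern the shape of the sampling distribution, and do not assert exponentially accurate coverage of confidence intervals for $\gamma$.

**References**

Barlow, R. E. and van Zwet, W. R. (1969). Asymptotic properties of isotonic estimators for the generalized failure rate function. Part I: Strong consistency. Report ORC 69-5, University of California, Berkeley.

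Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* **113**, 767–779.

Cheng, K. F. (1979). Contributions to nonparametric generalized failure rate function estimation. FSU Statistics Report M513, Florida State University.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer.

Hall, P. (1983). Inverting an Edgeworth expansion. *Ann. Statist.* **11**, 569–576.

Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics* **22**, 215–232.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

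Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15**, 93–115.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026–1043.
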